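# Dissipation limits information acquisition in heavy-tailed learning dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient noise that drives learning can have infinite variance, and the Fisher-information speed limit for Gaussian noise then no longer applies. We prove the law that replaces it. If noise of tail index $1<\alpha<2$ enters the updates linearly, the Fisher information in the weights after $n$ steps is at most a constant times $n^{2-2/\alpha}\Sigma^{2/\alpha-1}$, where $\Sigma$ is the entropy produced during training. The inequality holds at any learning rate and allows nonlinear dynamics and degenerate noise. Its constant does not depend on the number of weights. A two-parameter learner attains it up to a constant factor over the whole range of $\Sigma$. For stable noise we find an explicit constant, which is optimal in the Gaussian and Cauchy cases. We apply the result to neural networks and to Lévy-driven dynamics on non-convex landscapes. Retaining a fixed fraction of the information in heavy-tailed data thus costs entropy proportional to the number of samples, whereas clipped updates can achieve it at bounded cost.

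---

*Introduction.—* Training transfers information from data to the weights $\theta$ of a network. Kobayashi and Dechant [1] proposed to follow this transfer for one data-generating parameter $Z$ at a time, using the Fisher information after $k$ steps and its flow,

$$
\mathcal F_k=\mathbb E\big[(\partial_Z\log p_k(\theta|Z))^2\big],\qquad \mathcal J_k=\mathcal F_{k+1}-\mathcal F_k .\tag{1}
$$

They modeled stochastic gradient descent (SGD) as a diffusion with drift $a$ and noise covariance $D$. They bounded the flow by a drift budget $\mathbb E[\partial_Za^\top D^{-1}\partial_Za]$ plus a term for the $Z$ dependence of $D$. No thermodynamic cost appears in their bound.

Measured gradient noise can be heavy-tailed [2,3], and Ref. [1] leaves this case open. Neither of the two obvious extensions gives the answer. Setting $D=\infty$ makes the drift budget vanish, although learning continues. The chain rule [4] behind the Gaussian bound remains valid, but it only gives the information contained in each update. For noise of tail index $\alpha<2$, that quantity per unit time diverges in the continuous-time limit [5].

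Earlier work on heavy-tailed SGD mostly describes the iterates or their averages near a stable minimum [6–8]. For stable-driven equations, derivative formulas are available under a global bound on $\nabla a$ and nondegenerate noise [9]. The closest information-theoretic analysis is that of Dupuis and Şimşekli [10]. They control relative entropy along the fractional Fokker–Planck equation by assuming a smoothness scale for the evolving density. Entropy production is known to bound the Shannon information gained in learning [11], and mutual information bounds the Fisher information extracted from a single sample [12]. These results do not determine how fast a general learner can add to the Fisher information it already holds.

Here we show that this rate is limited by entropy production, raised to the power

$$
\gamma=\frac2\alpha-1 .\tag{2}
$$

The exponent vanishes for Gaussian noise, which is why no cost appears in Ref. [1]. It reaches one for Cauchy noise, where the speed limit is linear in the entropy production. We assume no convexity, no mixing, and no smoothness scale for the weight distribution. The proofs are in the End Matter and the Supplementary Material.

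*Heavy-tailed learning dynamics.—* Let $\theta_k\in\mathbb R^d$, let $Z$ be scalar, and let every step use fresh data. A step has two stages.

First, a *context* $\zeta$ and an intermediate state $\tilde\theta$ are drawn from $\theta_k$ by any rule that does not involve $Z$. Second, labels $y=(y_1,\dots,y_m)$ arrive. Given the past, they are independent, with laws that depend only on $\zeta$ and $Z$. The new state is

$$
\theta_{k+1}=\tilde\theta+\sum_{i=1}^m y_i\,v_i(\zeta),\qquad v_i(\zeta)\in\mathbb R^d .\tag{3}
$$

The rules may change with $k$. The structural assumption is that a fresh label enters linearly, as it does for the squared loss.

For example, exact SGD with learning rate $\varepsilon$ for the model $f_\theta(x)=\theta^\top\Psi(x)$ has

$$
\zeta=(x_1,\dots,x_m),\qquad v_i=\frac{\varepsilon}{m}\Psi(x_i),\qquad \tilde\theta=(1-\varepsilon\hat H)\theta_k,
$$

where $\hat H=m^{-1}\sum_i\Psi(x_i)\Psi(x_i)^\top$. Momentum, and running averages of arbitrary functions of past iterates, are included by enlarging $\theta$.

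Write $y_i=g_i(\zeta,Z)+\eta_i$. We treat two classes of noise.

* **(P) Power-law noise, $1<\alpha<2$.** The conditional density of $\eta_i$ lies between $B^{-1}(1+|u|)^{-1-\alpha}$ and $B(1+|u|)^{-1-\alpha}$, and $|\partial_Z\log p(y_i|\zeta,Z)|\le c_i(\zeta)$. The noise need not be symmetric, and $Z$ may change its scale and shape as well as its location. Student's $t$ noise is an example.
* **(S) Stable noise, $1\le\alpha\le2$.** The $\eta_i$ are independent of the past, with $\mathbb Ee^{\mathrm i\xi\eta_i}=e^{-|\xi|^\alpha}$. Here $c_i=|\partial_Zg_i|$.

The families of initial and label distributions are assumed differentiable in quadratic mean. Let $q=\alpha/(\alpha-1)$, and let $b$ bound $(\sum_i\mathbb E\,c_i^q)^{1/q}$ at every step. For $\alpha=1$ this norm is the essential supremum.

The cost of a step, at the given value of $Z$, is the Shannon information that the new weights hold about the label noise:

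$$
\sigma_k=I(y;\theta_{k+1}\,|\,\zeta),\qquad \Sigma_n=\sum_{k<n}\sigma_k .\tag{4}
$$

This information does not help to predict later data. Still *et al.* [13] related information of this kind to dissipated work. We identify it with an entropy production in Eq. (9).

*Dissipative speed limit.—* Our main result is the following.

**Theorem 1.** *Every process of the form (3) with noise (P) or (S) satisfies*

$$
\mathcal J_k\le K\,b^2\,\sigma_k^{\gamma}.\tag{5}
$$

*If the initialization is independent of $Z$, then*

$$
\mathcal F_n\le K\,b^2\,n^{1-\gamma}\,\Sigma_n^{\gamma}.\tag{6}
$$

*In case (P), $K$ depends only on $\alpha$ and $B$. In case (S), with $0^0=1$, one may take*

$$
K=K_\alpha=\tfrac12(\alpha-1)^{1-\gamma}\gamma^{-\gamma}\mu_\alpha^{1+\gamma},\qquad
\mu_\alpha=\frac{2^{2-\alpha}\,\Gamma(2-\alpha/2)}{\Gamma(\alpha/2)} .\tag{7}
$$

In particular, $K_1=K_2=1/2$ and $K_{3/2}\approx0.48$. For Cauchy noise the theorem reads $\mathcal F_n\le b^2\Sigma_n/2$, whatever the duration of training.

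The theorem rests on an inequality for a single real random variable.

**Lemma 2.** *Let $X$ be real and independent of $\eta$, and let $\varphi$ be bounded and measurable. Put $I=I(\eta;X+\eta)$ and $V=\mathbb E\operatorname{Var}(\varphi(X+\eta)|X)$. In case (P), let $\omega$ be any function with $|\omega|\le1$ and $\mathbb E\,\omega(\eta)=0$. In case (S), let $\omega=-\rho'/\rho$, where $\rho$ is the stable density. Then*

$$
\big(\mathbb E[\omega(\eta)\varphi(X+\eta)]\big)^2\le K\,I^{\gamma}\,V .\tag{8}
$$

The Cauchy–Schwarz inequality gives a bound of this form without the factor $I^\gamma$, and it leads to the chain-rule budget. The extra factor is small whenever the step dissipates little.

The exponent has a simple interpretation. Outliers larger than $r$ occur with probability about $r^{-\alpha}$. If removing one from the weights costs about one nat, the learner can remove those above $r=\sigma^{-1/\alpha}$. The remaining noise has variance about $r^{2-\alpha}=\sigma^{-\gamma}$. Equation (5) has the form of the Gaussian drift budget with this truncated variance.

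*Entropy production.—* Let $S_k$ be the differential entropy of $\theta_k$. Suppose that, given $\zeta$, the map $\theta_k\mapsto\tilde\theta$ is a diffeomorphism with Jacobian matrix $M$. Since $\sigma_k=S(\theta_{k+1}|\zeta)-S(\tilde\theta|\zeta)$, a change of variables gives

$$
\sigma_k=S_{k+1}-S_k-\mathbb E\log|\det M|+I(\zeta;\theta_k)-I(\zeta;\theta_{k+1}),\tag{9}
$$

whenever the terms are finite. The entropy change plus the phase-space contraction is the entropy production of a random dynamical system [14]. The last two terms are an information flow, as in bipartite thermodynamics [15]. Their contribution is nonpositive if $\zeta$ is independent of $\theta_k$.

For basis-function regression, therefore,

$$
\Sigma_n\le S_n-S_0-n\,\mathbb E\log|\det(1-\varepsilon\hat H)| .
$$

For bounded features, the last term is $n\varepsilon\,\mathbb E\operatorname{tr}\hat H$ to first order in $\varepsilon$. A small learning rate or a flat loss thus limits the information gained per sample. Under Gaussian noise, the drift budget has no such dependence on $\varepsilon$.

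*Nonlinear networks.—* In a nonlinear network the direction $\nabla_\theta f_\theta(x)$ depends on the weights, so the context must determine it.

For a two-layer ReLU network with a fixed output layer, take $\zeta$ to be the inputs together with their activation patterns. Exact SGD then has the form (3). The information flow in Eq. (9) is at most the entropy of these patterns given the inputs and $\theta_{k+1}$. That is at most the entropy of the set of activations that flip during the step.

For a general architecture, we evaluate the gradient at slightly perturbed weights:

$$
\theta_{k+1}=\theta_k+\frac\varepsilon m\sum_{i=1}^m\big(y_i-f_{\hat\theta}(x_i)\big)\nabla f_{\hat\theta}(x_i),\qquad \hat\theta=\theta_k+\delta\xi .\tag{10}
$$

Here $\xi$ is fresh at each step and has independent coordinates with density $1/(\pi\cosh u)$.

**Corollary 3.** *Let $1<\alpha<2$. Let the samples be i.i.d., with an input law independent of $Z$, a bounded target $g$, and noise (P) or (S) with $b<\infty$. Let $f$ be twice continuously differentiable in $\theta$, and bounded together with these derivatives. Let $\theta_0$ be independent of $Z$, with finite mean and entropy. If $\delta\ge\varepsilon^{1-1/\alpha}$, then*

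$$
\mathcal F_n\le C\big(n^{2-2/\alpha}+n\,\varepsilon^{2/\alpha-1}\big),\tag{11}
$$

*where $C$ does not depend on $n$, $\varepsilon$ or $\delta$.*

The perturbation $\delta$ may vanish with the learning rate. The data contain Fisher information of order $n$. By Eq. (11), the fraction found in the weights tends to zero as $\varepsilon\to0$ and $n\to\infty$, for each such network of any depth and width. Through the Cramér–Rao inequality, this restricts every unbiased estimate of $Z$ made from the weights.

*Lévy dynamics.—* Following Ref. [2], consider the heavy-tailed counterpart of the diffusion model,

$$
\mathrm d\theta_t=a_Z(\theta_t)\,\mathrm dt+\mathrm dL_t .\tag{12}
$$

The process $L$ has independent standard symmetric $\alpha$-stable coordinates and Lévy measure $\nu$. Put $\beta=\partial_Za_Z$ and $\bar\beta_i=\sup_\theta|\beta_i|$, and define

$$
\kappa=\sum_{i:\,\bar\beta_i>0}\bar\beta_i^{-2}\,\sup_\theta\int\big(\beta_i(\theta+z)-\beta_i(\theta)\big)^2\,\nu(\mathrm dz).
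$$

This rate measures how quickly jumps change the sensitivity $\beta$.

**Corollary 4.** *Let $1<\alpha<2$, and let $a$ be smooth in $(Z,\theta)$ with bounded derivatives of every positive order. Let $\theta_0$ be independent of $Z$, with finite variance and entropy. Then*

$$
\mathcal F_t\le2K_\alpha\|\bar\beta\|_q^2\;t^{1-\gamma}\Big[S_t-S_0-\int_0^t\mathbb E\,(\nabla\!\cdot a_Z)(\theta_s)\,\mathrm ds+\kappa t\Big]^{\gamma}.\tag{13}
$$

*If $\beta$ does not depend on $\theta$, then $\kappa=0$ and the factor $2$ can be dropped.*

For constant $\beta$, setting $\alpha=2$ gives $t|\beta|^2/2$, the integrated drift budget of Ref. [1]. No Lipschitz constant of $a$ appears in Eq. (13). For gradient dynamics, the curvature of the loss enters only through the signed average of its Laplacian.

*Competition between parameters.—* Suppose that $\alpha<2$ and that several parameters $Z_j$ affect disjoint sets of inputs. Then, for each $i$ and $\zeta$, at most one of their sensitivities is nonzero. The proof of Theorem 1 gives

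$$
\sum_j\left(\frac{\max\{\mathcal J_k^{(j)},0\}}{K\,b_j^2}\right)^{1/\gamma}\le\sigma_k .\tag{14}
$$

Under Gaussian noise each parameter has a budget of its own. Under heavy tails they share one budget, so that faster acquisition of one lowers the limit for the others.

*Constant target.—* We test the bound on $y=Z+\eta$ with stable noise and $f_\theta=\theta$. With $\lambda=1-\varepsilon$, SGD reads $\theta_{k+1}=\lambda\theta_k+\varepsilon y_k$. Start from a centered stable law of width $\ell$, where $\ell^\alpha=\varepsilon^\alpha/(1-\lambda^\alpha)$. Then $\theta_k$ is stable with the same width and with center $(1-\lambda^k)Z$. Writing $i_\alpha=\int\rho'^2/\rho$, we have

$$
\mathcal F_k=i_\alpha(1-\lambda^k)^2/\ell^2,\qquad \sigma_k=-\log\lambda .\tag{15}
$$

As $\varepsilon\to0$, the flow peaks at $k\varepsilon=\log2$, where $\mathcal J_k/\sigma_k^\gamma\to i_\alpha\alpha^{2/\alpha}/2$. This limit equals $K_\alpha$ for Gaussian noise and $K_\alpha/2$ for Cauchy noise. One additional variable is enough to sustain a flow of this order.

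**Theorem 5.** *Consider $y=Z+\eta$ with stable noise, at $Z=0$.*

*(i) For $1<\alpha<2$ there are $c,W_0>0$ such that, whenever $W_0\le W\le n$, some process (3) with $d=2$, $m=1$ and a $Z$-independent initialization has $\Sigma_n\le W$ and $\mathcal F_n\ge c\,n^{1-\gamma}W^\gamma$.*

*(ii) The constants $K_1=K_2=1/2$ in Eq. (5) cannot be lowered.*

Theorems 1 and 5 determine the optimal trade-off between information, samples and dissipation up to a constant factor.

The trade-off disappears if labels are clipped before they reach the weights. Take $\theta_{k+1}=\theta_k+\tanh y_k$ with $\theta_0\sim\mathcal N(0,n)$. Since $\operatorname{Var}\theta_n\le2n$, we have $\Sigma_n=S_n-S_0\le\frac12\log2$. The Cramér–Rao inequality gives $\mathcal F_n\ge\frac n2(\mathbb E\operatorname{sech}^2y)^2$. By Eq. (6), a process of the form (3) with $\alpha<2$ needs $\Sigma_n$ of order $n$ to match this.

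*Discussion.—* Heavy tails turn the speed limit for learning into a thermodynamic statement. An update that is linear in the label writes every outlier into the weights, and undoing their effect requires entropy production. In case (P), the same bound covers information carried by the shape of the noise. Clipping is known to improve convergence under heavy tails [3,16]. Our result shows that nonlinear processing after the update can recover its information rate only at an extensive cost.

The results have three limitations. They concern fresh data whose input distribution does not depend on $Z$. We do not know the best constant for $1<\alpha<2$. We have also not removed the perturbation $\delta$ from Corollary 3.

Some correction for weight-dependent directions is unavoidable. The update $\theta_{k+1}=(1+\varepsilon y_k)\theta_k$ makes $\log|\theta_k|$ a random walk with finite variance, so it acts like clipping. Whether Eq. (11) holds with $\delta=0$ for every smooth network remains open.

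## End Matter

*From the scalar inequality to the speed limit.—* We deduce Theorem 1 from Lemma 2. Let $s$ be the score of $\theta_k$, and let $\omega_i$ be the conditional score of $y_i$. The score of $\theta_{k+1}$ is $\mathbb E[s+\sum_i\omega_i\,|\,\theta_{k+1}]$. Hence

$$
\mathcal F_{k+1}=\sup_\varphi\Big\{2\,\mathbb E\Big[\Big(s+\sum_i\omega_i\Big)\varphi\Big]-\mathbb E\varphi^2\Big\},\tag{16}
$$

where $\varphi$ ranges over bounded functions of $\theta_{k+1}$.

Add the labels one at a time, and set

$$
\theta^{(i)}=\tilde\theta+\sum_{j\le i}y_jv_j,\qquad \varphi_i=\mathbb E[\varphi\,|\,\theta_k,\tilde\theta,\zeta,y_1,\dots,y_i].
$$

Then $\varphi_i$ is a function of $(\theta^{(i)},\zeta)$. Since $(\varphi_i)$ is a martingale, $\mathbb E\varphi^2=\mathbb E\varphi_0^2+\sum_i\mathbb E(\varphi_i-\varphi_{i-1})^2$. Moreover,

$$
2\,\mathbb E[s\varphi]-\mathbb E\varphi_0^2=2\,\mathbb E[s\varphi_0]-\mathbb E\varphi_0^2\le\mathcal F_k .
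$$

It follows that

$$
\mathcal J_k\le\sup_\varphi\sum_i\mathbb E\big[2\omega_i\varphi_i-(\varphi_i-\varphi_{i-1})^2\big].\tag{17}
$$

Fix $i$. Contexts with $v_i=0$ contribute nothing, and we set $I_i=0$ for them. Otherwise, condition on $\zeta$ and on the component of $\theta^{(i-1)}$ orthogonal to $v_i$. Put $X=g_i+v_i\cdot\theta^{(i-1)}/|v_i|^2$. Under this conditioning, $X$ is independent of $\eta_i$, the variable $\varphi_i$ is a function of $X+\eta_i$, and $\varphi_{i-1}=\mathbb E[\varphi_i|X]$.

Let $I_i$ and $V_i$ be the corresponding quantities in Lemma 2. The conditional expectation of the bracket in Eq. (17) is at most

$$
2c_i\sqrt{KI_i^\gamma V_i}-V_i\le Kc_i^2I_i^\gamma .
$$

Since $2/q+\gamma=1$, Hölder's inequality gives

$$
\mathcal J_k\le K\sum_i\mathbb E[c_i^2I_i^\gamma]\le Kb^2\Big(\sum_i\mathbb EI_i\Big)^\gamma .\tag{18}
$$

Given $\zeta$, the orthogonal component is independent of $y_i$, and the later labels are independent of $(y_i,\theta^{(i)})$. Therefore

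$$
\mathbb EI_i=I(y_i;\theta^{(i)}|\zeta)=I(y_i;\theta_{k+1}\,|\,\zeta,y_{i+1},\dots,y_m).
$$

These terms sum to $\sigma_k$ by the chain rule, which proves Eq. (5). Summing over $k$ and using concavity gives Eq. (6). The variables $I_i$ do not depend on which parameter is differentiated. Applying Hölder's inequality separately on the support of each sensitivity therefore gives Eq. (14). ∎

*The scalar inequality for power-law noise.—* We prove Lemma 2 in case (P). The argument combines a Hellinger estimate, of the kind used in the entropy method for harmonic functions [17], with Marchaud's doubling of finite differences [18].

Let $\rho$ be the density of $\eta$, and let $\eta'$ be an independent copy. For $r\ge1$, the density of $r\eta'$ is at most $Br^\alpha(r+|u|)^{-1-\alpha}\le B^2r^\alpha\rho(u)$. Also,

$$
(\rho*\rho)(u)\le2\sup_{|v|\ge|u|/2}\rho(v)\le16B^2\rho(u).
$$

With $A=16B^4$, we obtain the only property of the tails that the proof needs:

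$$
\operatorname{law}(\eta+r\eta')\le A\,r^\alpha\operatorname{law}(\eta)\qquad(r\ge1).\tag{19}
$$

Let $p_u$ be the law of $X+u$, let $\bar p$ be the law of $X+\eta$, and put $\bar\varphi(X)=\mathbb E[\varphi(X+\eta)|X]$. Define

$$
G(u)=\mathbb E\varphi(X+u),\qquad R(u)=\|\varphi(X+u)-\bar\varphi(X)\|_2,\qquad h(u)=\|\sqrt{p_u}-\sqrt{\bar p}\|_2 .
$$

Then $\mathbb ER(\eta)^2=V$. The squared Hellinger distance is at most the relative entropy, so $\mathbb Eh(\eta)^2\le I$.

The second difference of $G$ is

$$
G(u+2z)-2G(u+z)+G(u)=\int\big[\varphi(x+z)-\varphi(x)\big]\,(p_{u+z}-p_u)(\mathrm dx).
$$

Write $p_{u+z}-p_u=(\sqrt{p_{u+z}}-\sqrt{p_u})(\sqrt{p_{u+z}}+\sqrt{p_u})$ and apply the Cauchy–Schwarz inequality. The absolute value of the second difference is then at most

$$
\big[h(u)+h(u+z)\big]\big[R(u)+2R(u+z)+R(u+2z)\big].\tag{20}
$$

Let $T(r)=r^{-1}\mathbb E|G(\eta+r\eta')-G(\eta)|$ be the mean slope of $G$ at scale $r$. Put $u=\eta$ and $z=r\eta'$ in Eq. (20). By Eq. (19), the two brackets have $L^2$ norms at most $2\sqrt{Ar^\alpha I}$ and $8\sqrt{Ar^\alpha V}$. Dividing by $2r$ gives

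$$
T(r)\le T(2r)+8A\,r^{\alpha-1}\sqrt{IV}.\tag{21}
$$

Since $|G(u)-G(v)|\le R(u)+R(v)$, we also have $T(r)\le2r^{\alpha/2-1}\sqrt{AV}$. Iterating Eq. (21) up to $r=2^J$ yields

$$
T(1)\le2r^{\alpha/2-1}\sqrt{AV}+\frac{8A\,r^{\alpha-1}}{2^{\alpha-1}-1}\sqrt{IV}.
$$

For $0<I<1$, choose $r\in[I^{-1/\alpha},2I^{-1/\alpha})$. Both terms are then at most a constant times $I^{\gamma/2}\sqrt V$. For $I=0$, let $r\to\infty$.

Finally, $\omega$ has mean zero and $|\omega|\le1$, so

$$
\big|\mathbb E[\omega(\eta)G(\eta)]\big|\le\mathbb E|G(\eta)-G(\eta')|\le2T(1),
$$

where the last step passes through $G(\eta+\eta')$. This proves Eq. (8) for $I<1$. For $I\ge1$ it follows from the Cauchy–Schwarz inequality. ∎

*Entropy production of a general network.—* We prove Corollary 3. Take $\zeta=(x_1,\dots,x_m,\hat\theta)$. Given $\zeta$, the step (10) is a translation of the form (3), so $M$ is the identity. Write it as $\theta_{k+1}=\theta_k+\varepsilon u$. Equation (9) gives

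$$
\sigma_k\le S_{k+1}-S_k+S(\hat\theta|\theta_{k+1})-S(\hat\theta|\theta_k).
$$

Bound $S(\hat\theta|\theta_{k+1})$ by the cross entropy with the density of $\delta\xi$ centered at $\theta_{k+1}$. With $U=\log\cosh$, this gives

$$
\sigma_k\le S_{k+1}-S_k+\sum_{j=1}^d\mathbb E\big[U(\xi_j-\varepsilon u_j/\delta)-U(\xi_j)\big].\tag{22}
$$

Since $|U'|\le1$ and $0\le U''\le1$, we have $U(t+z)-U(t)\le U'(t)z+\psi(z)$, where $\psi(z)=\int_0^{|z|}\min(t,2)\,\mathrm dt$ is convex.

For the linear term, note that $\mathbb E[u|\theta_k,\xi]=-\nabla L(\hat\theta)$, where $L(\theta)=\frac12\mathbb E(f_\theta(x)-\mathbb E[y|x])^2$. Integration by parts in $\xi_j$ shows that the linear terms sum to $\varepsilon\,\mathbb E\Delta L(\hat\theta)$, which is at most $C\varepsilon$.

For the remainder, use $|u_j|\le Cm^{-1}\sum_i(1+|\eta_i|)$. Jensen's inequality and the tail bound give

$$
\mathbb E\,\psi(\varepsilon u_j/\delta)\le C\Big(\frac\varepsilon\delta\Big)^\alpha\int_0^\infty\min(t,2)\,t^{-\alpha}\,\mathrm dt\le C'\varepsilon .
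$$

The integral converges because $1<\alpha<2$, and the last step uses $\delta\ge\varepsilon^{1-1/\alpha}$.

Thus $\Sigma_n\le S_n-S_0+Cn\varepsilon$. Since $\mathbb E\|\theta_n\|_1\le C(1+n\varepsilon)$, the maximum-entropy bound $S_n\le d\log(2e\,\mathbb E\|\theta_n\|_1/d)$ gives $\Sigma_n\le C(1+n\varepsilon)$. Equation (6) now implies Eq. (11). ∎

## Supplementary Material

### S.I. The scalar inequality for stable noise

For $\alpha=2$, Lemma 2 is the Cauchy–Schwarz inequality with $\mathbb E\omega^2=1/2$. We assume $1\le\alpha<2$.

#### A. Reduction to a circle

Both sides of Eq. (8) are continuous in $\varphi\in L^2(\operatorname{law}(X+\eta))$, so we may take $\varphi\in C_c^\infty$. Integration by parts turns the left side into $N^2$, where $N=\mathbb E\varphi'(X+\eta)$.

Periodize $\varphi$ with a large period $L$. Add to $X$ an independent Gaussian of variance $1/L$, and reduce modulo $L$. By data processing, $I$ does not increase. By dominated convergence, $N$ and $V$ tend to their original values as $L\to\infty$. It is therefore enough to work on a circle, with $\varphi$ smooth and with a smooth positive density $p$ for $X$.

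Let $\Lambda=|\partial_x|^\alpha$. For $0\le\tau\le1$, put $p_\tau=e^{-\tau\Lambda}p$ and $\varphi_\tau=e^{-(1-\tau)\Lambda}\varphi$. Define

$$
\mathcal D(p)=\int\log p\;\Lambda p,\qquad \mathcal E(p,\varphi)=\int\varphi\,\Lambda(p\varphi)-\frac12\int\varphi^2\Lambda p .
$$

We have $N=\int p_\tau\varphi_\tau'$ for every $\tau$. Differentiating the entropy of $p_\tau$ and the integral $\int p_\tau\varphi_\tau^2$ gives

$$
I=\int_0^1\mathcal D(p_\tau)\,\mathrm d\tau,\qquad V=2\int_0^1\mathcal E(p_\tau,\varphi_\tau)\,\mathrm d\tau .\tag{S.1}
$$

The first relation is the stable analogue of de Bruijn's identity [21]. We prove below that

$$
\Big(\int p\,\varphi'\Big)^2\le2K_\alpha\,\mathcal D(p)^\gamma\,\mathcal E(p,\varphi).\tag{S.2}
$$

If $N\ne0$, this inequality and Jensen's inequality give

$$
V\ge\frac{N^2}{K_\alpha}\int_0^1\mathcal D(p_\tau)^{-\gamma}\,\mathrm d\tau\ge\frac{N^2}{K_\alpha}\,I^{-\gamma},
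$$

which is Eq. (8).

#### B. Extension to a half-cylinder

We use the Caffarelli–Silvestre extension [19], in the spectral form of Ref. [20]. For smooth $u=\sum_\xi\hat u_\xi e^{\mathrm i\xi x}$ and $z\ge0$, set

$$
u^{\rm e}(x,z)=\sum_\xi\hat u_\xi e^{\mathrm i\xi x}\phi(|\xi|z),\qquad \phi(t)=\frac{2^{1-\alpha/2}}{\Gamma(\alpha/2)}\,t^{\alpha/2}\mathsf K_{\alpha/2}(t),
$$

where $\mathsf K$ is the modified Bessel function and $\phi(0)=1$. For each $z$, the map $u\mapsto u^{\rm e}(\cdot,z)$ is convolution with a probability measure. With $w(z)=(2-\alpha)z^{1-\alpha}/\mu_\alpha$,

$$
\nabla\cdot(w\nabla u^{\rm e})=0,\qquad -\lim_{z\to0}w\,\partial_zu^{\rm e}=\Lambda u .
$$

The limit is uniform in $x$, and $\nabla u^{\rm e}$ decays exponentially as $z\to\infty$. If $H$ is a smooth function of finitely many such extensions, integration by parts gives

$$
\iint w\,\nabla u^{\rm e}\cdot\nabla H\,\mathrm dx\,\mathrm dz=\int H(x,0)\,\Lambda u\,\mathrm dx .\tag{S.3}
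$$

Let $P=p^{\rm e}$, $Q=(p\varphi)^{\rm e}$ and $\Phi=Q/P$. Note that $P\ge\min p>0$ and $\int P\,\mathrm dx=1$ for every $z$. Apply Eq. (S.3) to the pairs $(u,H)=(p,\log P)$, $(p\varphi,\Phi)$ and $(p,\Phi^2)$. Since $\nabla Q-\Phi\nabla P=P\nabla\Phi$, we obtain

$$
\mathcal D=\iint w\,\frac{|\nabla P|^2}{P},\qquad \mathcal E=\iint w\,P\,|\nabla\Phi|^2 .\tag{S.4}
$$

Next we move the boundary term $\int p\varphi'$ into the interior. Let $\chi(z)$ be bounded and absolutely continuous, with $\chi(0)=1$. Then

$$
\frac{\mathrm d}{\mathrm dz}\int\chi P\,\partial_x\Phi\,\mathrm dx=\int\big[\partial_z(\chi P)\,\partial_x\Phi-\partial_x(\chi P)\,\partial_z\Phi\big]\,\mathrm dx .
$$

Integrating over $z$ and applying the Cauchy–Schwarz inequality gives

$$
\Big(\int p\varphi'\Big)^2\le\mathcal E\iint\frac{|\nabla(\chi P)|^2}{wP}\le\mathcal E\left[\int_0^\infty\frac{\chi'^2}{w}\,\mathrm dz+\mathcal D\,\sup_z\frac{\chi^2}{w^2}\right].\tag{S.5}
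$$

In the second step the cross term vanishes, because $\int\partial_zP\,\mathrm dx=0$.

#### C. Choice of the cutoff

For $\alpha=1$ we have $w=1$, and $\chi=1$ gives Eq. (S.2) with $K_1=1/2$. For $1<\alpha<2$ and $r>0$, choose

$$
\chi(z)=\begin{cases}1-(\alpha-1)(z/r)^{2-\alpha},&z\le r,\\[2pt](2-\alpha)(z/r)^{1-\alpha},&z\ge r.\end{cases}
$$

The ratio $\chi/w$ increases on $[0,r]$ and equals $\mu_\alpha r^{\alpha-1}$ for $z\ge r$. Direct integration shows that the bracket in Eq. (S.5) equals

$$
(1-\gamma)\,(\alpha-1)\mu_\alpha r^{\alpha-2}+\gamma\,\frac{\mu_\alpha^2\mathcal D}{\gamma}\,r^{2\alpha-2}.
$$

Because $(1-\gamma)(\alpha-2)+\gamma(2\alpha-2)=0$, its infimum over $r$ is

$$
\big[(\alpha-1)\mu_\alpha\big]^{1-\gamma}\big[\mu_\alpha^2\mathcal D/\gamma\big]^{\gamma}=2K_\alpha\mathcal D^\gamma .
$$

This proves Eq. (S.2) and completes the proof of Lemma 2. ∎

### S.II. Continuous-time limit

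We prove Corollary 4. Put $\varepsilon=t/n$ and consider the Euler scheme

$$
\theta_{k+1}=\tilde\theta+\varepsilon^{1/\alpha}\eta,\qquad \tilde\theta=\theta_k+\varepsilon a_Z(\theta_k).
$$

The score of one transition is $\varepsilon^{1/q}\sum_i\beta_i(\theta_k)\,\omega(\eta_i)$, with $\omega=-\rho'/\rho$.

To remove its dependence on $\theta_k$, draw signs $\zeta_i\in\{\pm1\}$ that are independent given $\theta_k$ and have means $\beta_i(\theta_k)/(\sqrt2\,\bar\beta_i)$. Coordinates with $\bar\beta_i=0$ need no sign. The signs do not affect the update. Hence Eq. (16) holds with

$$
\omega_i=\sqrt2\,\varepsilon^{1/q}\bar\beta_i\,\zeta_i\,\omega(\eta_i).
$$

The rest of the proof of Theorem 1 takes place at fixed $Z$ and applies unchanged. Since $2/q=1-\gamma$, it gives

$$
\mathcal F_n\le2K_\alpha\|\bar\beta\|_q^2\,t^{1-\gamma}\,\Sigma_n^\gamma .\tag{S.6}
$$

If $\beta$ does not depend on $\theta$, the signs and the factor $2$ are unnecessary.

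Let $\pi(\cdot|\theta)$ be the law of the signs at $\theta$. The information flow in Eq. (9) equals $H(\zeta|\theta_{k+1})-H(\zeta|\theta_k)$, where $H$ is the discrete entropy. By the cross-entropy bound, it is at most

$$
\mathbb E\,D_{\rm KL}\big(\pi(\cdot|\theta_k)\,\|\,\pi(\cdot|\theta_{k+1})\big)\le\sum_i\frac{\mathbb E\big(\beta_i(\theta_{k+1})-\beta_i(\theta_k)\big)^2}{\bar\beta_i^2}.\tag{S.7}
$$

Here we used $D_{\rm KL}\le\chi^2=(e-e')^2/(1-e'^2)$ for signs with means $e,e'$, together with $e'^2\le1/2$.

Fix $r\in(1,\alpha)$. By the discrete Gronwall inequality, $\mathbb E|\theta_k|^r$ is bounded uniformly in $k\le n$ and in $n$. Since $\beta_i$ is bounded and Lipschitz,

$$
\mathbb E\big(\beta_i(\tilde\theta)-\beta_i(\theta_k)\big)^2=O(\varepsilon^r)=o(\varepsilon).
$$

The function $z\mapsto(\beta_i(\tilde\theta+z)-\beta_i(\tilde\theta))^2$ and its derivatives are bounded uniformly in $\tilde\theta$. By Dynkin's formula, its mean at $z=L_\varepsilon$ is $\varepsilon$ times its $\nu$-integral, up to $O(\varepsilon^2)$. Thus Eq. (S.7) is at most $\kappa\varepsilon+o(\varepsilon)$.

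For small $\varepsilon$, the map $\theta_k\mapsto\tilde\theta$ is a diffeomorphism with $\log\det M=\varepsilon\nabla\cdot a_Z+O(\varepsilon^2)$. Equation (9) therefore gives

$$
\Sigma_n\le S_n-S_0-\varepsilon\sum_{k<n}\mathbb E\,(\nabla\!\cdot a_Z)(\theta_k)+\kappa t+o(1).\tag{S.8}
$$

Now let $n\to\infty$. The noise is additive and the drift has bounded derivatives, so the scheme and its $Z$ derivative converge along almost every path of $L$. The $Z$ derivatives are uniformly bounded. Hence $\mathbb E\varphi^2$ and $\partial_Z\mathbb E\varphi$ converge for each $\varphi\in C_c^\infty$. Since $\mathcal F=\sup_\varphi(2\partial_Z\mathbb E\varphi-\mathbb E\varphi^2)$, we get $\mathcal F_t\le\liminf\mathcal F_n$.

The sum in Eq. (S.8) converges to the integral in Eq. (13). Finally, $\limsup S_n\le S_t$. This holds because the relative entropy with respect to the density proportional to $e^{-|\theta|}$ is lower semicontinuous, and $\mathbb E|\theta_n|$ converges. Equation (13) follows from Eq. (S.6). ∎

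### S.III. Optimality

#### A. A two-parameter learner

We prove Theorem 5(i). Let $2/n\le\varepsilon\le1/2$, and take $\theta_k$, $\lambda$ and $\ell$ as in Eq. (15). Add a second variable,

$$
\vartheta_{k+1}=\vartheta_k+\sin(\theta_k/\ell),\qquad \vartheta_0\sim\mathcal N(0,n/\varepsilon),
$$

with $\vartheta_0$ independent of $\theta_0$. The pair has the form (3), with a trivial context, $v=(\varepsilon,0)$ and $\det M=\lambda$. The constants below depend only on $\alpha$.

At $Z=0$, each $\theta_k/\ell$ is standard stable. By symmetry of the noise, $\mathbb E[\sin(\theta_{k+j}/\ell)\,|\,\theta_k]$ is $\sin(\lambda^j\theta_k/\ell)$ times a number in $(0,1]$. Covariances at lag $j$ are therefore at most $\lambda^j\,\mathbb E|\eta|$ in absolute value, and $\operatorname{Var}\vartheta_n\le Cn/\varepsilon$.

Since $\mathbb E\cos\eta=1/e$,

$$
\partial_Z\mathbb E\vartheta_n=\frac1{e\ell}\sum_{k<n}(1-\lambda^k)\ge\frac{n}{2e\ell}.
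$$

From $1-\lambda^\alpha\ge\varepsilon$ we have $\ell^2\le\varepsilon^{1-\gamma}$. The Cramér–Rao inequality then gives

$$
\mathcal F_n\ge c\,n\varepsilon/\ell^2\ge c\,n\varepsilon^\gamma .
$$

The entropy of $\theta_k$ is constant, and that of $\vartheta_n$ exceeds its initial value by at most $\frac12\log C$. By subadditivity of entropy and Eq. (9),

$$
\Sigma_n\le\tfrac12\log C-n\log\lambda\le C_1n\varepsilon
$$

for some $C_1\ge2$. Taking $W_0=2C_1$ and $\varepsilon=W/(C_1n)$ proves the claim. ∎

#### B. The Gaussian and Cauchy constants

We prove Theorem 5(ii). For $\alpha=2$, the claim follows from the peak of the flow in Eq. (15).

For $\alpha=1$, consider the step $X\mapsto X+Z+\eta$. Let $X=X_0+2\pi J/\xi$. Here $X_0$ has density proportional to $1+a\cos\xi x$ on $[0,2\pi/\xi)$, with $0<a<1$, and $J$ is independent and uniform on $\{1,\dots,R\}$. For $\varphi(x)=\sin\xi x$,

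$$
\bar\varphi=e^{-\xi}\varphi,\qquad N=\mathbb E\varphi'(X+\eta)=\tfrac12a\xi e^{-\xi},\qquad V=\tfrac12(1-e^{-2\xi}).
$$

Give $X$ the incoming score $s=(N/V)\bar\varphi$, which is bounded and has mean zero. Using the test function $(N/V)\varphi$ in Eq. (16) gives $\mathcal J\ge N^2/V$.

To bound the cost, split $X+\eta$ into its residue modulo $2\pi/\xi$ and its integer part $J+J'$. The integer $J'$ is independent of $J$ and has finite entropy. Hence, as $R\to\infty$,

$$
H(J+J')\le\log(R+2\sqrt R)+H\big(J'\,\mathbf 1_{|J'|>\sqrt R}\big)=\log R+o(1).
$$

Since $S(X)=S(X_0)+\log R$, the upper limit of $\sigma=S(X+\eta)-S(X)$ is at most the entropy gain of the residue. That gain is $\frac14a^2(1-e^{-2\xi})+O(a^4)$.

Letting $R\to\infty$ and then $a\to0$, we find

$$
\liminf\frac{\mathcal J}{\sigma}\ge\frac{\xi^2}{2\sinh^2\xi}.
$$

The right side tends to $1/2$ as $\xi\to0$. ∎
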